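\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\s}{\mathbf s}
\newcommand{\oo}{\mathbf o}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[1]
\title{\textbf{The Oracle Threshold for Monotone \(k\)-Submodular Maximization
with Individual Budgets and Large Fixed \(k\)}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of nonnegative monotone \(k\)-submodular functions
when each label has its own budget, a problem for which Ohsaka and Yoshida gave
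a \(1/3\)-approximation. For every fixed \(k\) above a large absolute constant,
we give a randomized polynomial-time \((\frac{k}{2k-1}-\varepsilon)\)-approximation
for arbitrary budgets, and more generally for any fixed number of knapsack
constraints with label-dependent costs. For equal budgets we obtain the same
ratio for every fixed \(k\ge5\). Both results are optimal in the value-oracle
model, because they match Chen's recent lower bound for the unconstrained
problem. For every fixed \(k\ge2\) and arbitrary budgets we obtain
\(\frac{k+4}{2k+7}-\varepsilon\). This constant exceeds \(1/2\) and is within
\(1/k^2\) of the threshold.
\end{abstract}

\section{Introduction}
Let \(V\) be a set of \(n\) elements and let \(k\ge2\). An \emph{assignment}
\(\s\in\{0,1,\ldots,k\}^V\) gives each element a label in
\([k]=\{1,\ldots,k\}\), or leaves it unassigned with the value \(0\). Its
assigned elements form \(\supp(\s)\). We identify \(\s\) with the set of pairs
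\((e,\s_e)\), \(e\in\supp(\s)\), and with the indicator vector of this set in
\(\R^{V\times[k]}\). For a function \(f\) on assignments and
\(e\notin\supp(\s)\), put \(\Delta_{e,j}f(\s)=f(\s+\one_{e,j})-f(\s)\).
By the characterization of Ward and \v{Z}ivn\'y~\cite{wz}, \(f\) is
\emph{monotone \(k\)-submodular} exactly when
\begin{equation}\label{eq:def}
 \Delta_{e,j}f(\s)\ge\Delta_{e,j}f(\s')\ge0
 \qquad(\s\subseteq\s',\ e\notin\supp(\s'),\ j\in[k]).
\end{equation}
Throughout, \(f\) is nonnegative, satisfies~\eqref{eq:def}, and is given by a
value oracle.

Under \emph{individual size constraints}, label \(j\) may be used at most
\(B_j\) times. This is a special case of \emph{label-dependent knapsack
constraints}, each of which gives every pair \((e,j)\) a nonnegative cost and
bounds the total cost of \(\s\). We write \(\OPT\) for the largest feasible
value. An algorithm has ratio \(\alpha\) if its output is always feasible and
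has expected value at least \(\alpha\OPT\).

Without constraints, the best possible ratio is \(k/(2k-1)\). Iwata, Tanigawa,
and Yoshida~\cite{ity} attain it, and Chen~\cite[Theorem 1.1]{chen} proved that,
for all fixed \(k\ge2\) and \(\varepsilon>0\), the ratio
\(k/(2k-1)+\varepsilon\) needs exponentially many queries. For individual size
constraints, Ohsaka and Yoshida~\cite{oy} gave the ratio \(1/3\), and we know of
no earlier guarantee above \(1/2\). We show that for large fixed \(k\) the
budgets do not lower the threshold.

\begin{theorem}\label{thm:main}
There is an absolute constant \(k_0\) with the following property. For fixed
\(k\) and \(\varepsilon>0\), nonnegative monotone \(k\)-submodular maximization
under individual size constraints has a randomized polynomial-time algorithm
with ratio \(\alpha-\varepsilon\), where
\begin{enumerate}
\item[(a)] \(\alpha=k/(2k-1)\) for arbitrary budgets, if \(k\ge k_0\);
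\item[(b)] \(\alpha=k/(2k-1)\) for equal budgets \(B_1=\cdots=B_k\), if \(k\ge5\);
\item[(c)] \(\alpha=(k+4)/(2k+7)\) for arbitrary budgets, if \(k\ge2\).
\end{enumerate}
Parts \textup{(a)} and \textup{(c)} also hold for any fixed number of
label-dependent knapsack constraints.
\end{theorem}

The choice \(B_1=\cdots=B_k=n\) gives the unconstrained problem, so Chen's
theorem shows that (a) and (b) are optimal. It also shows that (c) is within
\(4/((2k-1)(2k+7))<1/k^2\) of optimal.

Some lower bound on \(k\) is necessary in (a) and (b). For \(k=2\) the problem
contains monotone submodular maximization under a cardinality constraint, whose
oracle threshold is \(1-1/e<2/3\)~\cite{nw}. Our proof gives a very large
\(k_0\), which we have not optimized. We do not determine the exact threshold
for unequal budgets with \(k<k_0\), or for equal budgets with \(k\le4\). The
exponent of the running time depends on \(k\), \(\varepsilon\), and the number
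of constraints, so the theorem does not cover \(k\) growing with \(n\).

Part (a) comes from an inequality that does not involve the constraint. Let
\[
 \D=\Bigl\{x\in\R_{\ge0}^{V\times[k]}:\ \sum_{j}x_{e,j}\le1\text{ for all }e\Bigr\}.
\]
The \emph{multilinear extension}~\cite{zhw} is \(F(x)=\E f(\X)\), where
\(\X\sim x\) gives each element \(e\), independently, the label \(j\) with
probability \(x_{e,j}\).

\begin{theorem}\label{thm:linear}
Let \(k\ge k_0\), and let \(f\) be nonnegative and monotone \(k\)-submodular.
For every \(\pi\in\D\), the vector \(G(\pi)\) defined in~\eqref{eq:G} satisfies
\[
 F(o)\le\frac{2k-1}{k}\,F(\pi)+\ip{G(\pi)}{o-\pi}\qquad\text{for all }o\in\D.
\]
\end{theorem}

The vector \(G(\pi)\) can be sampled with value queries, and projected gradient
ascent makes the last term small on average. The right side contains the value
at \(\pi\) itself. The label probabilities of \(\pi\) are not reweighted, so
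every constraint satisfied by \(\pi\) is respected.

We start from the hybrid argument of Iwata et al.~\cite{ity}, in which the
algorithm's solution gradually overwrites an optimum. The new step is to run
this argument along two nearby paths from \(0\) to \(\pi\), while shifting weight
from one path to the other. This moves part of the loss from rare labels to
frequent ones. The resulting error is of second order, and symmetry of the
Hessian lets each pair \((e,j)\) pay only for its own deviation from \(1/k\).

\paragraph{Related work.}
For monotone functions, the ratio \(1/2\) is known under a total size
constraint~\cite{oy} and under a matroid constraint on the
support~\cite{sakaue}. The ratio \(1/2-\varepsilon\) is known for a fixed number
of knapsacks~\cite{zhw,cgjy}. Soma~\cite{soma} attained \(k/(2k-1)\) in
unconstrained online learning. The closest method is that of
Aggarwal~\cite{aggarwal}, who works in the linearization framework of Pedramfar
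and Aggarwal~\cite{pa}. He proves inequalities shaped like
Theorem~\ref{thm:linear} for non-monotone functions and support constraints,
with \(F\) evaluated at a reweighted point. His ratio exceeds \(1/2\) for
\(k\ge3\) when the constraint is loose enough, and equals \(k/(2k-1)\) for
\(k\ge5\) when it is vacuous. Weighted averages of gradients along a path come
from the non-oblivious search of Filmus and Ward~\cite{fw} and its continuous
form~\cite{zhang}. Our final step uses the gradient method of
Zinkevich~\cite{zinkevich} and the enumeration and rounding scheme of Kulik,
Shachnai, and Tamir~\cite{kst}.

\section{Construction and proof}
\paragraph{Overview.}
Put
\[
 \kappa=1-\frac1k,\qquad q=1+\kappa=\frac{2k-1}{k}.
\]
Regard \(\pi_{e,j}\) as an estimate of the probability that the optimum gives
\(e\) the label \(j\). If the algorithm uses this label with probability
\(p_{e,j}\), the hybrid argument charges \(\pi_{e,j}(1-p_{e,j})\) times the
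marginal of \((e,j)\). The ratio \(1/q\) allows a charge of \(\kappa p_{e,j}\)
times that marginal. Thus the direct argument needs
\(p_{e,j}\ge\pi_{e,j}/(\kappa+\pi_{e,j})\), which overspends every pair with
\(0<\pi_{e,j}<1/k\).

We first prove a hybrid inequality with a time-dependent weight. Two
applications of it remove the overspending for large \(k\), and one application
gives (b) and (c). We then turn these inequalities into an algorithm.

\paragraph{The path inequality.}
The extension \(F\) is a polynomial, affine in the coordinates of each element,
and
\begin{equation}\label{eq:gradient}
 \partial_{e,j}F(x)=\E_{\X\sim x}\,\Delta_{e,j}f(\X_{-e}),
\end{equation}
where \(\X_{-e}\) is \(\X\) with \(e\) unassigned. By~\eqref{eq:def}, all first
derivatives are nonnegative on \(\D\) and all second derivatives are
nonpositive. Hence \(\nabla F\) is coordinatewise nonincreasing, and \(F\) is
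concave along nonnegative directions.

A \emph{path} is a pair of Lipschitz maps \(x:[0,1]\to\R^{V\times[k]}\) and
\(m:[0,1]\to\R_{\ge0}^V\) such that
\begin{equation}\label{eq:path}
 x(0)=0,\qquad m_e(0)=1,\qquad \dot x\ge0,\qquad
 \sum_j\dot x_{e,j}\le-\dot m_e .
\end{equation}
Dots and primes denote derivatives in the time \(t\), and statements about them
hold almost everywhere. Note that \(m_e+\sum_jx_{e,j}\le1\). The number \(m_e\)
is the probability reserved for the optimal label of \(e\). We write
\((r)_+=\max\{r,0\}\).

\begin{lemma}\label{lem:path}
Let \((x,m)\) be a path and let \(\mu:[0,1]\to\R_{\ge0}\) be affine. Suppose that
\(\mu(1)=0\) or \(m(1)=0\). Define
\begin{equation}\label{eq:charge}
 \ell_{e,j}=\bigl(-(\mu m_e)'-\mu\dot x_{e,j}\bigr)_+,\qquad
 G_{e,j}=\int_0^1\ell_{e,j}\,\partial_{e,j}F(x)\,dt .
\end{equation}
Then every \(o\in\D\) satisfies
\[
 \mu(0)F(o)\le\mu(1)F(x(1))-\int_0^1\mu'F(x)\,dt+\ip{G}{o}.
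\]
\end{lemma}
\begin{proof}
The right side is affine in \(o\), so by taking expectations it suffices to
treat an assignment \(\oo\). All sums in this proof run over
\(e\in\supp(\oo)\). Put
\[
 z=x+\sum_e m_e\one_{e,\oo_e}\in\D,\qquad
 y_e=\partial_{e,\oo_e}F(x),\qquad u_e=\partial_{e,\oo_e}F(z).
\]
Since \(x\le z\), we have \(0\le u_e\le y_e\). Concavity along \(z-x\) gives
\begin{equation}\label{eq:sandwich}
 \sum_e m_eu_e\le F(z)-F(x)\le\sum_e m_ey_e .
\end{equation}
The coordinates of \(z\) outside \(\oo\) are nondecreasing, so
\[
 (\mu F(z))'\ge\mu'F(x)+\mu'\bigl(F(z)-F(x)\bigr)
 +\mu\sum_e(\dot m_e+\dot x_{e,\oo_e})u_e .
\]
If \(\mu'\ge0\), apply the left inequality in~\eqref{eq:sandwich}. The
coefficient of \(u_e\) becomes
\((\mu m_e)'+\mu\dot x_{e,\oo_e}\ge-\ell_{e,\oo_e}\). If \(\mu'<0\), apply the
right inequality and replace \(u_e\) by \(y_e\), which is allowed because
\(\dot m_e+\dot x_{e,\oo_e}\le0\). In both cases
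\[
 (\mu F(z))'\ge\mu'F(x)-\sum_e\ell_{e,\oo_e}y_e .
\]
Integrate, using \(z(0)=\oo\) and \(\mu(1)F(z(1))=\mu(1)F(x(1))\).
\end{proof}

\paragraph{The two paths.}
Fix \(\pi\in\D\). We use \(v,w\) for pairs in \(V\times[k]\), and set
\[
 d_v=\pi_v-\frac1k,\qquad \rho_e=\sum_j\pi_{e,j}.
\]
The next lemma chooses how far each coordinate departs from the segment
\(t\mapsto t\pi\).

\begin{lemma}\label{lem:tilt}
There are explicit numbers \(\eta_v\), depending only on \(\pi\), such that
\begin{equation}\label{eq:tilt}
 |\eta_v|\le\min\Bigl\{\frac2k,\,2|d_v|\Bigr\},\qquad
 -\frac{1-\rho_e}{k}\le\sum_j\pi_{e,j}\eta_{e,j}\le0,
\end{equation}
and the gaps \(g_v=d_v-\eta_v\) satisfy
\begin{equation}\label{eq:gap}
 d_v^2\le g_v,\qquad |d_v\eta_v|\le\frac{2g_v}{k},\qquad
 \eta_v^2\le\frac{4g_v}{k}.
\end{equation}
\end{lemma}
\begin{proof}
Fix \(e\) and omit it from the notation. Start with
\(\eta_j=d_j/\max\{k\pi_j,1/2\}\). If \(k\pi_j\ge1/2\), then
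\[
 |\eta_j|=\frac1k\Bigl|1-\frac1{k\pi_j}\Bigr|\le\frac1k,\qquad
 \pi_j\eta_j=\frac{d_j}{k},\qquad
 g_j=\frac{d_j^2}{\pi_j}=k\,d_j\eta_j .
\]
If \(k\pi_j<1/2\), then \(-1/k\le d_j<0\) and
\[
 \eta_j=2d_j,\qquad \pi_j\eta_j\ge\frac{d_j}{k},\qquad g_j=|d_j| .
\]
In both cases the first bound in~\eqref{eq:tilt} and the first two bounds
in~\eqref{eq:gap} hold. Also
\(\sum_j\pi_j\eta_j\ge\sum_jd_j/k=-(1-\rho)/k\).

If \(\sum_j\pi_j\eta_j>0\), multiply all positive \(\eta_j\) by the common factor
in \([0,1]\) that makes this sum zero. This does not increase any \(|\eta_j|\)
or decrease any \(g_j\), so the bounds already proved persist. Finally,
\(\eta_j^2\le2|d_j\eta_j|\le4g_j/k\).
\end{proof}

Put \(\nu=1/8\), and define
\[
 \mu(t)=\frac12+\nu t,\qquad
 \psi(t)=\frac{384}{\kappa}\Bigl(t-\frac12\Bigr)_+(1-t),\qquad
 \Psi(t)=\int_0^t\psi .
\]
The constant is chosen so that \(\kappa\nu\Psi(1)=1\). For \(\sigma\in[0,1]\),
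let
\begin{equation}\label{eq:two}
\begin{gathered}
 a=t-\kappa\nu\Psi+\nu(1-t)\psi,\qquad a_\sigma=a+(\sigma-\mu)\psi,\\
 x^\sigma_v(t)=\pi_v\bigl(t-\eta_va_\sigma(t)\bigr),\qquad m_e(t)=1-t .
\end{gathered}
\end{equation}
Each \(a_\sigma\) vanishes at \(0\) and at \(1\). Hence \(x^\sigma(0)=0\) and
\(x^\sigma(1)=\pi\).

Until Theorem~\ref{thm:linear} is proved, the constants in \(O(\cdot)\) are
absolute and \(k\) exceeds a sufficiently large absolute constant. Since
\(\kappa\ge1/2\), the functions \(\psi,\Psi,a,a_\sigma\) are \(O(1)\)-Lipschitz.
By~\eqref{eq:tilt},
\begin{equation}\label{eq:speed}
 \frac{\pi_v}{2}\le\dot x^\sigma_v\le\frac{3\pi_v}{2},\qquad
 \dot x^\sigma_v-\pi_v=O(\pi_v|d_v|),\qquad
 \sum_j\dot x^\sigma_{e,j}\le\rho_e+O\Bigl(\frac{1-\rho_e}{k}\Bigr)\le1 .
\end{equation}
Thus every \((x^\sigma,m)\) is a path. The displacement
\[
 h_v=x^1_v-x^0_v=-\pi_v\eta_v\psi
\]
vanishes for \(t\le1/2\), and \(x^\sigma=x^0+\sigma h\).

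Apply Lemma~\ref{lem:path} to \(x^0\) with weight \(1-\mu\), and to \(x^1\) with
weight \(\mu\). The coefficients in~\eqref{eq:charge} are
\[
 \ell^0_v=(1-\mu)(1-\dot x^0_v)+\nu(1-t),\qquad
 \ell^1_v=\mu(1-\dot x^1_v)-\nu(1-t)+\xi_v,
\]
where \(\xi_v(t)\in[0,1/8]\) is the amount added by taking the positive part.
If \(\xi_v(t)>0\), then \(\dot x^1_v>3/4\), and so \(\pi_v>1/2\). In that case
\(d_v\) and \(g_v\) are at least \(1/2-3/k\ge3/8\). Consequently
\begin{equation}\label{eq:xi}
 0\le\xi_v\le\tfrac13\min\{|d_v|,g_v\}.
\end{equation}
Define
\begin{equation}\label{eq:G}
 G(\pi)_v=\int_0^1\bigl(\ell^0_v\,\partial_vF(x^0)+\ell^1_v\,\partial_vF(x^1)\bigr)\,dt .
\end{equation}
Adding the two inequalities from Lemma~\ref{lem:path} gives
\[
 F(o)\le F(\pi)-\nu\int_0^1\bigl(F(x^1)-F(x^0)\bigr)\,dt+\ip{G(\pi)}{o}.
\]
Theorem~\ref{thm:linear} now follows from \(F(0)\ge0\) and the next lemma.

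\begin{lemma}\label{lem:balance}
For all sufficiently large \(k\), uniformly in \(V\), \(f\), and \(\pi\),
\[
 S:=\ip{G(\pi)}{\pi}-\nu\int_0^1\bigl(F(x^1)-F(x^0)\bigr)\,dt
 -\kappa\bigl(F(\pi)-F(0)\bigr)\le0 .
\]
\end{lemma}
\begin{proof}
Put \(\gamma_0=\kappa(1-\mu)+\nu(1-t)\) and \(\gamma_1=\kappa\mu-\nu(1-t)\).
Then \(\gamma_0+\gamma_1=\kappa\) and \(\gamma_1'=-\gamma_0'=q\nu\). The two
paths have the same endpoints, so integration by parts gives
\[
 \sum_{r=0}^1\int_0^1\gamma_r\ip{\dot x^r}{\nabla F(x^r)}\,dt
 =\kappa\bigl(F(\pi)-F(0)\bigr)-q\nu\int_0^1\bigl(F(x^1)-F(x^0)\bigr)\,dt .
\]
Define
\[
 \zeta^r_v=\pi_v\ell^r_v-\gamma_r\dot x^r_v,\qquad
 y^\sigma=\nabla F(x^\sigma),\qquad Y=\int_0^1y^\sigma\,d\sigma .
\]
Each \(Y_v\) is nonnegative and nonincreasing in \(t\), and
\(F(x^1)-F(x^0)=\ip{h}{Y}\). It follows that \(S=S_1+S_2\), where
\[
 S_1=\int_0^1\ip{\zeta^0+\zeta^1-(1+q)\nu h}{Y}\,dt,\qquad
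 S_2=\sum_{r=0}^1\int_0^1\ip{\zeta^r}{y^r-Y}\,dt .
\]

We first bound \(S_1\). Let \(\bar x=(1-\mu)x^0+\mu x^1\), so that
\(\bar x_v=\pi_v(t-\eta_va)\) and
\((1-\mu)\dot x^0+\mu\dot x^1=\bar x'-\nu h\). Then
\[
 \ell^0_v+\ell^1_v=1-\bar x_v'+\nu h_v+\xi_v,\qquad
 \gamma_0\dot x^0_v+\gamma_1\dot x^1_v
 =\kappa(\bar x_v'-\nu h_v)-\nu(1-t)h_v' .
\]
Therefore
\[
 \zeta^0_v+\zeta^1_v-(1+q)\nu h_v =\pi_v-(\kappa+\pi_v)\bar x_v'-(1-\pi_v)\nu h_v
 +\nu\bigl((1-t)h_v\bigr)'+\pi_v\xi_v .
\]
Let \(-I_v(t)\) be the integral of this expression over \([0,t]\). Since
\(\kappa+\pi_v=1+d_v\) and \(1-\pi_v=\kappa-d_v\),
\begin{align*}
 I_v(t)
 &=\pi_v\Bigl[d_vt-\eta_v\bigl(a+\kappa\nu\Psi-\nu(1-t)\psi\bigr)
   -d_v\eta_v(a-\nu\Psi)-\int_0^t\xi_v\Bigr]\\
 &=\pi_v\Bigl[g_vt-d_v\eta_v(a-\nu\Psi)-\int_0^t\xi_v\Bigr],
\end{align*}
where the second line uses the definition of \(a\). We have \(a-\nu\Psi=O(t)\),
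so \eqref{eq:gap} and~\eqref{eq:xi} give
\[
 I_v(t)\ge\pi_vg_vt\Bigl(1-O(1/k)-\frac13\Bigr)\ge\frac{\pi_vg_vt}{2}\ge0 .
\]
A second integration by parts yields
\begin{equation}\label{eq:S1}
 S_1=\sum_v\Bigl(-I_v(1)Y_v(1)+\int_0^1I_v\dot Y_v\,dt\Bigr)
 \le-\frac14\sum_v\pi_vg_v\int_{1/2}^1|\dot Y_v|\,dt .
\end{equation}

We next bound \(S_2\). If \(\dot x^0_v\) and \(\dot x^1_v\) were equal to
\(\pi_v\) and \(\xi_v\) were zero, then \(\zeta^0_v\) and \(\zeta^1_v\) would be
\(-(1-\mu)\pi_vd_v\) and \(-\mu\pi_vd_v\). By \eqref{eq:speed}
and~\eqref{eq:xi}, there is thus an absolute constant \(C\) with
\[
 |\zeta^0_v|+|\zeta^1_v|\le C\pi_v|d_v|,\qquad |h_v|\le C\pi_v|\eta_v| .
\]
The integrand of \(S_2\) vanishes for \(t\le1/2\), since all the paths agree
there. Fix \(t>1/2\), and let \(H^\sigma=-\nabla^2F(x^\sigma(t))\). This matrix
is symmetric and entrywise nonnegative. We have
\(\partial_\sigma y^\sigma=-H^\sigma h\) and, by~\eqref{eq:speed},
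\begin{equation}\label{eq:row}
 \sum_wH^\sigma_{vw}\pi_w\le2\sum_wH^\sigma_{vw}\dot x^\sigma_w=-2\dot y^\sigma_v .
\end{equation}
The difference between a value of \(\sigma\mapsto\ip{\zeta^r}{y^\sigma}\) and its
average is at most its total variation. Hence
\begin{align*}
 \sum_{r=0}^1\bigl|\ip{\zeta^r}{y^r-Y}\bigr|
 &\le C^2\int_0^1\sum_{v,w}\pi_v\pi_wH^\sigma_{vw}\,|d_v|\,|\eta_w|\,d\sigma\\
 &\le\frac{C^2}{2}\int_0^1\sum_{v,w}\pi_v\pi_wH^\sigma_{vw}
      \Bigl(\frac{d_v^2}{\sqrt k}+\sqrt k\,\eta_w^2\Bigr)d\sigma\\
 &=\frac{C^2}{2}\sum_v\pi_v\Bigl(\frac{d_v^2}{\sqrt k}+\sqrt k\,\eta_v^2\Bigr)
      \int_0^1\sum_wH^\sigma_{vw}\pi_w\,d\sigma\\
 &\le\frac{5C^2}{\sqrt k}\sum_v\pi_vg_v\,|\dot Y_v| .
\end{align*}
The equality uses the symmetry of \(H^\sigma\), and the last step uses
\eqref{eq:gap} and~\eqref{eq:row}. Integrating over \(t\in[1/2,1]\) and
comparing with~\eqref{eq:S1}, we get \(S_1+S_2\le0\) once \(\sqrt k\ge20C^2\).
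\end{proof}

\paragraph{One path for small \(k\).}
For (b) and (c) we use the weight \(\mu=1-t\) and allow the path to end at a
point other than \(\pi\).

\begin{lemma}\label{lem:one}
Let \(\pi\in\D\) and \(c\ge0\). Suppose that a path \((x,m)\) satisfies
\begin{equation}\label{eq:one}
 \pi_{e,j}\bigl(m_e-(1-t)\dot m_e\bigr)
 \le\bigl(c+t+(1-t)\pi_{e,j}\bigr)\dot x_{e,j}
\end{equation}
for all \(e,j\). Let \(G\) be given by~\eqref{eq:charge} with \(\mu=1-t\). Then
\begin{equation}\label{eq:linear}
 F(o)\le(1+c)F(x(1))+\ip{G}{o-\pi}\qquad(o\in\D).
\end{equation}
\end{lemma}
\begin{proof}
Here \(\ell_{e,j}=m_e-(1-t)(\dot m_e+\dot x_{e,j})\), so~\eqref{eq:one} says
that \(\pi_{e,j}\ell_{e,j}\le(c+t)\dot x_{e,j}\). Therefore
\[
 \ip{G}{\pi}\le\int_0^1(c+t)\,(F(x))'\,dt
 =(1+c)F(x(1))-cF(0)-\int_0^1F(x)\,dt .
\]
Add the bound \(F(o)\le\int_0^1F(x)\,dt+\ip{G}{o}\) from Lemma~\ref{lem:path},
and use \(F(0)\ge0\).
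\end{proof}

\begin{lemma}\label{lem:equal}
Let \(k\ge5\), \(\varepsilon>0\), and \(c=\kappa+\varepsilon\). For every
\(\pi\in\D\) there is an explicit path satisfying~\eqref{eq:one} with
\(x_{e,j}(1)\le\kappa\pi_{e,j}+\rho_e/k^2\).
\end{lemma}
\begin{proof}
Fix \(e\) and omit it. If \(\rho=0\), take \(x=0\) and \(m=1\). Otherwise put
\[
 p_j=\kappa\pi_j+\frac{\rho}{k^2},\qquad
 \beta=q\Bigl(\kappa+\frac1{k^2}\Bigr),\qquad
 A(t)=(1-t)\kappa^2(1-\rho)+t\beta+\varepsilon\kappa .
\]
Let \(m(t)=\exp(-\rho\int_0^t1/A)\), \(\varphi=(1-m)/\rho\), and
\(x_j=\varphi p_j\). This is a path because \(\sum_jp_j=\rho\). Since
\(A\varphi'=m\),
\[
 m-(1-t)\dot m=\bigl(A+(1-t)\rho\bigr)\varphi' .
\]
Condition~\eqref{eq:one} is trivial when \(\pi_j=0\). For \(\pi_j>0\) we have
\(p_j/\pi_j\ge\kappa+1/k^2\). The Cauchy--Schwarz inequality, together with
\(\sqrt\rho\ge\rho\) and \(\kappa+1/k=1\), also gives
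\[
 (\kappa+\pi_j)\frac{p_j}{\pi_j}\ge\Bigl(\kappa+\frac{\sqrt\rho}{k}\Bigr)^2
 \ge\kappa^2(1-\rho)+\rho .
\]
Writing \(c+t+(1-t)\pi_j=(1-t)(\kappa+\pi_j)+tq+\varepsilon\), we obtain
\[
 \bigl(c+t+(1-t)\pi_j\bigr)\frac{p_j}{\pi_j}\ge A+(1-t)\rho ,
\]
which proves~\eqref{eq:one}.

It remains to show \(\varphi(1)\le1\). This is clear for \(\rho=1\). For
\(\rho<1\) it is equivalent to \(\int_0^11/A\le L/\rho\), where
\(L=-\ln(1-\rho)\). Put \(\theta=\beta-\kappa^2\). Dropping the term
\(\varepsilon\kappa\) from \(A\) gives
\[
 \int_0^1\frac{dt}{A}\le\frac{\ln(\beta/\kappa^2)+L}{\theta+\kappa^2\rho}.
\]
So it suffices to prove
\begin{equation}\label{eq:scalar}
 \ln\frac{\beta}{\kappa^2}\le\bigl(\theta-(1-\kappa^2)\rho\bigr)\frac L\rho .
\end{equation}
For \(k\ge5\), the quantity \(\beta/\kappa^2=(1+1/\kappa)(1+1/(\kappa k^2))\)
decreases with \(k\), and \(\theta=1-1/k+2/k^2-1/k^3\) increases. Their values
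at \(k=5\) give
\[
 \ln(\beta/\kappa^2)\le\ln2.3625<0.872\le\theta,\qquad
 1-\kappa^2\le0.36\le0.42\,\theta .
\]
The right side of~\eqref{eq:scalar} is thus at least
\[
 \theta(1-0.42\rho)\Bigl(1+\frac\rho2+\frac{\rho^2}{3}\Bigr)
 \ge\theta\bigl(1+0.08\rho+0.12\rho^2-0.14\rho^3\bigr)\ge\theta,
\]
and~\eqref{eq:scalar} follows.
\end{proof}

\begin{lemma}\label{lem:all}
Let \(k\ge2\) and \(c=(k+3)/(k+4)\). For every \(\pi\in\D\) there is an explicit
path satisfying~\eqref{eq:one} with \(x(1)\le\pi\).
\end{lemma}
\begin{proof}
Use the same \(m\) for all elements, and set
\[
 m(t)=\Bigl(\frac{c-\kappa}{c-\kappa+qt}\Bigr)^{1/q},\qquad
 \dot x_{e,j}=-\dot m\,\pi_{e,j}\,\frac{c+t+(1-t)/k}{c+t+(1-t)\pi_{e,j}} .
\]
The map \(s\mapsto s/(c+t+(1-t)s)\) is increasing and concave. Jensen's
inequality therefore gives \(\sum_j\dot x_{e,j}\le-\dot m\), and \((x,m)\) is a
path. From \(m=-(c-\kappa+qt)\dot m\) we get
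\(m-(1-t)\dot m=-\dot m\,(c+t+(1-t)/k)\), so~\eqref{eq:one} holds with equality.

Put \(m_1=m(1)\). The identity \(((c-\kappa+qt)m)'=\kappa m\) gives
\[
 \int_0^1(1-t)(-\dot m)\,dt=1-\int_0^1m\,dt=\frac{c-(1+c)m_1}{\kappa}.
\]
Hence
\[
 x_{e,j}(1)\le\pi_{e,j}\int_0^1(-\dot m)\Bigl(1+\frac{1-t}{kc}\Bigr)dt
 =\pi_{e,j}\Bigl(1-m_1+\frac{c-(1+c)m_1}{(k-1)c}\Bigr).
\]
The last factor is at most \(1\) exactly when \(1/m_1\le k+1/c\). Since
\(m_1^{-q}=k(2k+7)/4\), we need \((k+1/c)^q\ge k(2k+7)/4\). For \(k=2\) this
reads \(3.2^{3/2}\ge5.5\), which is true. For \(k\ge3\) we have
\((k+1)^{1/k}\le4^{1/3}<8/5\), so
\[
 (k+1/c)^q\ge\frac58(k+1)^2=\frac{k(2k+7)}{4}+\frac{(k-2)^2+1}{8}.
 \qedhere
\]
\end{proof}

\paragraph{Gradient ascent and rounding.}
It remains to deduce Theorem~\ref{thm:main}. Suppose that there are \(N\)
knapsack constraints; individual size constraints have \(N=k\). Take
\(0<\varepsilon<1/2\) and set \(\delta=\varepsilon^3/(3N^2)\).

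We first reduce to the case in which all capacities are \(1\) and only certain
\emph{allowed} pairs may be used, each costing at most \(\delta\) in every
constraint. In case (b), if the common budget \(B\) is below \(1/\delta\), we
enumerate all feasible assignments. Otherwise we divide the constraints by \(B\)
and allow every pair.

In cases (a) and (c), put \(J=\lceil N/(\delta\varepsilon)\rceil\) and enumerate
the feasible assignments \(\s\) with at most \(J\) pairs. For each of them,
remove \(\supp(\s)\) from \(V\), replace \(f\) by \(f(\s+\cdot)\), and subtract
the costs of \(\s\) from the capacities. Allow a pair if each of its costs is at
most \(\delta\) times the remaining capacity. Discard the constraints of
capacity zero and rescale the others. We solve each resulting instance as
described below and return the best assignment found, including the seeds
\(\s\).

An optimum with at most \(J\) pairs is itself enumerated. Otherwise, order the
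pairs of an optimum greedily by marginal value, and let \(\s\) consist of the
first \(J\). Every later pair has marginal at most \(\OPT/J\) at \(\s\), and at
most \(N/\delta\) of these pairs are not allowed. Deleting them loses at most
\(\varepsilon\OPT\) by~\eqref{eq:def}. From now on, \(\oo\) and \(\OPT\) refer to
an optimum of the reduced instance.

Let \(K\subseteq\D\) be the polytope of vectors that are supported on allowed
pairs and satisfy the constraints. For each \(\pi\in K\) we have a point
\(p(\pi)\in K\) and a vector \(G(\pi)\) with
\begin{equation}\label{eq:final}
 \OPT\le(1+c)F(p(\pi))+\ip{G(\pi)}{\oo-\pi}.
\end{equation}
In case (a), this is Theorem~\ref{thm:linear}, with \(c=\kappa\) and
\(p(\pi)=\pi\). In cases (b) and (c), it is~\eqref{eq:linear}, where \(p(\pi)\)
is the endpoint of the path from Lemma~\ref{lem:equal} or Lemma~\ref{lem:all}.
In case (c), \(p(\pi)\le\pi\). In case (b), \(p(\pi)\) is feasible because
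\[
 \sum_ep(\pi)_{e,j}\le\kappa\sum_e\pi_{e,j}+\frac1{k^2}\sum_e\rho_e
 \le\kappa B+\frac{kB}{k^2}=B .
\]

In all cases the paths do not depend on \(f\), and the coefficients \(\ell\) are
at most a constant \(\Lambda=\Lambda(k,\varepsilon)\). Let \(M\le\OPT\) be the
largest marginal of an allowed pair at the empty assignment. If \(M=0\), the
empty assignment is optimal, so assume \(M>0\). Choose \(t\) uniformly from
\([0,1]\), and sample one assignment at time \(t\) on each path.
By~\eqref{eq:gradient}, \(O(nk)\) queries then give an unbiased estimate
\(\widehat G\) of the allowed coordinates of \(G(\pi)\). Set its other
coordinates to zero. Its Euclidean norm is at most \(R=2\Lambda M\sqrt{nk}\).

Put \(T=\lceil4\Lambda^2n^2k/\varepsilon^2\rceil\) and
\(\lambda=\sqrt{n/T}/R\). Start at \(\pi^1=0\), and let \(\pi^{\tau+1}\) be the
Euclidean projection of \(\pi^\tau+\lambda\widehat G^\tau\) onto \(K\), where
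\(\widehat G^\tau\) is a fresh estimate at \(\pi^\tau\). Projection does not
increase the distance to \(\oo\in K\), so
\[
 \|\pi^{\tau+1}-\oo\|^2\le\|\pi^\tau-\oo\|^2
 -2\lambda\ip{\widehat G^\tau}{\oo-\pi^\tau}+\lambda^2R^2 .
\]
Summing, and using \(\|\oo\|^2\le n\), gives
\[
 \frac1T\sum_{\tau=1}^T\E\ip{G(\pi^\tau)}{\oo-\pi^\tau}
 \le R\sqrt{n/T}\le\varepsilon\OPT .
\]
Choose \(\tau\in[T]\) uniformly and set \(p=p(\pi^\tau)\). By~\eqref{eq:final},
\(\E F(p)\ge(1-\varepsilon)\OPT/(1+c)\). The projections are convex quadratic
programs. The paths involve only elementary functions and one-dimensional
integrals, and evaluating them to inverse-polynomial accuracy changes the bound
by an arbitrarily small multiple of \(\OPT\).

Finally, condition on \(p\) and sample \(\X\sim(1-\varepsilon)p\). Output \(\X\)
if it is feasible, and the empty assignment otherwise. Concavity along \(p\)
gives \(\E f(\X)\ge(1-\varepsilon)F(p)\). Let \(Z_i\) be the cost of \(\X\) in
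constraint \(i\), and let \(Z=\max_iZ_i\). Then \(\E Z_i\le1-\varepsilon\) and
\(\operatorname{Var}Z_i\le\delta\). When \(Z_i>1\), we have
\(Z_i-\E Z_i\ge\varepsilon Z_i\), and therefore
\[
 \E[Z_i;\,Z_i>1]\le\frac{\operatorname{Var}Z_i}{\varepsilon^2}
 \le\frac{\delta}{\varepsilon^2}.
\]
If \(Z>1\), scan the pairs of \(\X\) and start a new part whenever the next pair
does not fit. Every part except the last costs more than \(1/2\) in some
constraint, so there are at most \(1+2NZ\le3NZ\) parts. Each part is feasible.
By~\eqref{eq:def} and nonnegativity, \(f(\X)\) is at most the sum of their
values, and hence at most \(3NZ\OPT\). It follows that
\[
 \E[f(\X);\,Z>1]\le\frac{3N^2\delta}{\varepsilon^2}\OPT=\varepsilon\OPT .
\]
Including the loss in the reduction, the algorithm has ratio at least
\((1-\varepsilon)^3/(1+c)-\varepsilon\). In cases (a), (b), and (c), the factor
\(1+c\) equals \(q\), \(q+\varepsilon\), and \((2k+7)/(k+4)\), respectively.
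Rescaling \(\varepsilon\) completes the proof of Theorem~\ref{thm:main}.

\paragraph{AI assistance.}
The proofs and text of this note were produced by Claude, an AI model.

\begin{thebibliography}{99}
\bibitem{aggarwal} V.~Aggarwal. Geometry-dependent approximation for
non-monotone \(k\)-submodular maximization. arXiv:2610.04049, 2026.
\bibitem{chen} S.~Chen. A tight oracle threshold for \(k\)-submodular
maximization. arXiv:2610.26677, 2026.
\bibitem{cgjy} S.~Chen, S.~Gao, Z.~Jiang, and W.~Yang. A combinatorial
\((1/2-\varepsilon)\)-approximation for \(k\)-submodular maximization under
multiple knapsacks. arXiv:2610.24505, 2026.
\bibitem{fw} Y.~Filmus and J.~Ward. Monotone submodular maximization over a
matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43(2), 2014.
\bibitem{ity} S.~Iwata, S.~Tanigawa, and Y.~Yoshida. Improved approximation
algorithms for \(k\)-submodular function maximization. \emph{SODA}, 2016.
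\bibitem{kst} A.~Kulik, H.~Shachnai, and T.~Tamir. Approximations for monotone
and nonmonotone submodular maximization with knapsack constraints.
\emph{Math. Oper. Res.} 38(4), 2013.
\bibitem{nw} G.~L.~Nemhauser and L.~A.~Wolsey. Best algorithms for approximating
the maximum of a submodular set function. \emph{Math. Oper. Res.} 3(3), 1978.
\bibitem{oy} N.~Ohsaka and Y.~Yoshida. Monotone \(k\)-submodular function
maximization with size constraints. \emph{NIPS}, 2015.
\bibitem{pa} M.~Pedramfar and V.~Aggarwal. From linear to linearizable
optimization: a novel framework with applications to stationary and
non-stationary DR-submodular optimization. \emph{NeurIPS}, 2024.
\bibitem{sakaue} S.~Sakaue. On maximizing a monotone \(k\)-submodular function
subject to a matroid constraint. \emph{Discrete Optim.} 23, 2017.
\bibitem{soma} T.~Soma. No-regret algorithms for online \(k\)-submodular
maximization. \emph{AISTATS}, 2019.
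\bibitem{wz} J.~Ward and S.~\v{Z}ivn\'y. Maximizing \(k\)-submodular functions
and beyond. \emph{ACM Trans. Algorithms} 12(4), 2016.
\bibitem{zhang} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic
continuous submodular maximization: boosting via non-oblivious function.
\emph{ICML}, 2022.
\bibitem{zhw} H.~Zhou, L.~Huang, and B.~Wang. Improved approximation algorithms
for \(k\)-submodular maximization via multilinear extension. \emph{ICLR}, 2025.
See also arXiv:2107.07103.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
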